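# Faithful Rule Extraction for Every Monotone Counting Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Rule learning models such as Neural-LP and DRUM make predictions by counting the matches of rule bodies in the data. Each DRUM model is known to have a faithful Datalog program with inequalities, but the argument depends on the weights being non-negative. In this paper, we consider all models that count the matches of finitely many rules, of any shape and arity, and apply an arbitrary function to the counts. We prove that such a model has a faithful finite program if and only if it is monotone, that is, adding facts never retracts a prediction. The corresponding statement for first-order logic is false. Our result follows from a theorem that needs no monotonicity: every prediction that survives all extensions of a dataset is already made on a subset of bounded size. For threshold and ReLU decoders, we give an explicit bound on rule length. It is polynomial in the weights for a fixed architecture and doubly exponential in general, and doubly exponential length is unavoidable. Finally, we show that one further layer of aggregation breaks the characterisation.

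## 1 Introduction

Models for knowledge graph completion are often explained by extracting Datalog rules from them. Such explanations can be relied upon when the rules are *faithful*, meaning that they derive exactly the model's predictions on every dataset. It is therefore natural to ask which models have a faithful program at all.

Positive answers are known for Neural-LP (Yang et al., 2017; Tena Cucala et al., 2022) under restrictions, for monotonic max-sum graph neural networks (Tena Cucala et al., 2023), and for DRUM (Sadeghian et al., 2019; Wang et al., 2024). The last result is our starting point. Wang et al. observe that the score of a DRUM model is a non-negative combination of the numbers of matches of chain rules. Once a count with positive weight is large enough, the threshold is exceeded. Hence only finitely many combinations of counts matter, and each can be written as a rule with inequalities.

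This argument fails as soon as one count can offset another. For example, let $r_1$ be the rule

$$\text{flag}(x,y)\leftarrow \text{pays}(x,z)\wedge\text{pays}(z,y)\wedge\text{basedIn}(z,u)\wedge\text{pays}(x,z')\wedge\text{pays}(z',y)\wedge\text{basedIn}(z',u'),$$

and let $r_2$ be obtained by replacing $u'$ with $u$. Consider the model that flags a pair when $r_1$ has more matches than $r_2$. It has a negative weight, and no number of matches of either rule guarantees a prediction. Nevertheless, it is faithfully described by $r_1$ extended with $u\not\approx u'$. In general there is no such evident reading, since a score can rise and fall as facts are added even though no prediction is ever retracted.

In this paper, we show that a model which counts rule matches has a faithful program *exactly* when it never retracts a prediction. The signs of the weights, the shape and arity of the rules, and the way the counts are combined play no role.

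This is a preservation theorem over finite structures, and such theorems often fail. The homomorphism preservation theorem holds in the finite (Rossman, 2008), but there is a monotone first-order query that no finite non-recursive program with inequalities defines (Ajtai & Gurevich, 1994). For classes invariant under bounded unravelling, preservation theorems follow from well-quasi-orders on trees (Wałęga & Cuenca Grau, 2026). Counts of cyclic rule bodies are not invariant under unravelling, and datasets are not well-quasi-ordered by embeddability.

The closest results concern algorithms that query finitely many homomorphism counts. Ten Cate et al. (2024) show that, for classes closed under homomorphic equivalence, counts can be replaced by tests for the existence of a match. That hypothesis excludes the models that need inequalities, including DRUM in general. Chen et al. (2022) show that planarity and colourability cannot be decided from finitely many counts. Our theorem settles this question for every class closed under subgraphs.

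In Section 2, we define counting models. In Section 3, we show that a dataset and a small part of it can be extended until their counts agree, using only patterns that occur many times in the dataset. In Section 4, we derive the characterisation. In Section 5, we bound the length of the extracted rules and establish the limits of the result. All proofs are in Appendix A.

## 2 Background

**Datalog.** We fix infinitely many constants and $\delta$ predicates of arity at most $a$, where $a\ge1$. A *dataset* is a finite set of facts. We write $\mathrm{con}(D)$ for the set of constants in a dataset or fact $D$, and $D[X]$ for the set of facts in $D$ whose constants all lie in $X$.

A *rule* is a constant-free expression $H\leftarrow B_1\wedge\dots\wedge B_\ell\wedge I$, where $H$ and the $B_i$ are atoms, and $I$ is a possibly empty conjunction of inequalities between their variables. Its *length* is $\ell\ge0$. Head variables need not occur in the body. For a fact $\alpha$, the *count* $q_r(D,\alpha)$ is the number of mappings from the variables of $r$ to constants that send $H$ to $\alpha$, send each $B_i$ into $D$, and send the two sides of each inequality to distinct constants. Note that

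$$q_r(D,\alpha)\le\max(1,|D|)^{\ell}.\tag{1}$$

A *program* $\mathcal R$ is a finite set of rules. The dataset $T_{\mathcal R}(D)$ consists of the facts $\alpha$ with $\mathrm{con}(\alpha)\subseteq\mathrm{con}(D)$ and $q_r(D,\alpha)>0$ for some $r\in\mathcal R$.

**Counting Models.** A *counting model* $\mathcal M$ of depth $k\ge1$ assigns to each predicate $R$ finitely many rules $r_1,\dots,r_m$ of length at most $k$ with head predicate $R$, and an arbitrary *decoder* $F_R:\mathbb N^m\to\{0,1\}$. A fact $\alpha$ with predicate $R$ belongs to $T_{\mathcal M}(D)$ if and only if

$$\mathrm{con}(\alpha)\subseteq\mathrm{con}(D)\quad\text{and}\quad F_R\big(q_{r_1}(D,\alpha),\dots,q_{r_m}(D,\alpha)\big)=1.$$

DRUM models are counting models by Lemma 1 of Wang et al. (2024). They remain so if we allow signed weights, cyclic bodies, predicates of higher arity, or a neural network on top of the sub-model scores. Further examples are thresholded relational logistic regression over conjunctions of atoms (Kazemi et al., 2014) and classifiers on homomorphism count vectors (NT & Maehara, 2020).

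**Relations between Models & Programs.** A program $\mathcal R$ is *sound* for $\mathcal M$ if $T_{\mathcal R}(D)\subseteq T_{\mathcal M}(D)$ for all $D$, *complete* if the reverse inclusion always holds, and *faithful* if both do. Model $\mathcal M$ is *monotone* if $D\subseteq D'$ implies $T_{\mathcal M}(D)\subseteq T_{\mathcal M}(D')$. This does not require the decoders to be monotone.

A fact $\alpha$ is a *stable prediction* on $D$ if $\alpha\in T_{\mathcal M}(D')$ for every $D'\supseteq D$. A *witness* for $\alpha$ in $D$ is a set $B\subseteq D$ with $\alpha\in T_{\mathcal M}(B)$.

## 3 Analysing What Counting Models Can Distinguish

Fix the depth $k$ and let $v=ak$. A *piece* is a dataset with at most $k$ facts, and hence at most $v$ constants.

Let $C$ be a finite set of constants. Two datasets have the same *$C$-type* if a permutation of the constants that fixes $C$ pointwise maps one onto the other. The *rank* of a $C$-type is the number of constants outside $C$ in any of its members. Let $N(\tau,D)$ be the number of subsets of $D$ of type $\tau$. The *$C$-census* of $D$ lists these numbers for the finitely many $C$-types of pieces.

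A *count function over $C$* is a function $g(D)=\sum_{P}\hat g(P)$, where $P$ ranges over the pieces contained in $D$ and the real number $\hat g(P)$ depends only on the $C$-type of $P$. It is also a count function over every finite superset of $C$.

**Lemma 1.** *If $\mathrm{con}(\alpha)\subseteq C$ and $r$ has length at most $k$, then $q_r(\cdot,\alpha)$ is a count function over $C$. Whether $\alpha\in T_{\mathcal M}(D)$ depends only on the $C$-census of $D$.*

A large dataset cannot have the same census as a small part of it, but we can try to compensate by extending both. Suppose that $k\ge2$ and $G$ is a long directed cycle with $n$ edges. Add to $G$ a further $n$ disjoint paths with $k-1$ edges each. The result has the same $\emptyset$-census as $n$ disjoint paths with $k$ edges each. The cycle has thus been traded for pieces that occur many times in $G$. In general, the added pieces must be attached to existing constants.

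**Definition 1.** A *petal* is a pair $\pi=(P,K)$, where $P$ is a non-empty piece, $K\subseteq\mathrm{con}(P)$, and each fact of $P$ has a constant outside the *kernel* $K$. A *copy* of $\pi$ is a piece with the same $K$-type as $P$, and its constants outside $K$ are *private*. The petal is *$s$-abundant* in $G$ if $G$ contains $s$ copies with pairwise disjoint sets of private constants. We write $D+\pi$ for the result of adding to $D$ a copy whose private constants are fresh.

Here and below, fresh constants avoid all datasets and finite sets under consideration. We identify petals that have the same copies.

Attaching a petal also creates pieces that combine it with other facts around its kernel, so correcting one count can disturb others. We control these interactions with nested sets of constants. A non-empty piece is *$C$-connected* if each of its facts has a constant outside $C$, and its facts are connected through shared constants outside $C$.

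**Definition 2.** Let $C_v\subseteq\dots\subseteq C_1\subseteq C_0\subseteq\mathrm{con}(G)$. For $1\le j\le v$, a piece $P\subseteq G$ is *loose at level $j$* if it is $C_j$-connected and has no constant in $C_{j-1}\setminus C_j$. We then call $(P,\mathrm{con}(P)\cap C_j)$ a *petal of level $j$*. The sets form an *$s$-chain* for $G$ if, for every such $j$ and $P$, the dataset $G$ contains $s$ pieces of the same $C_j$-type as $P$, no two of which share a constant outside $C_j$.

Chains can be built greedily, as in the sunflower lemma (Erdős & Rado, 1960): if a type has few disjoint occurrences, we add their constants to the next set. The following lemma is our main tool.

**Lemma 2.** *Let $C_v\subseteq\dots\subseteq C_0$ be a $v$-chain for $G$, and let $G[C_0]\subseteq B\subseteq G$. Then petals of the chain can be added to $G$ and to $B$ so that the two results have the same $C_v$-census.*

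The proof works from $C_0$ towards $C_v$. At level $j$, the counts of loose types can be adjusted freely. Every occurrence of another connected type uses a constant of $C_{j-1}\setminus C_j$. It therefore has smaller rank over $C_{j-1}$ and was handled at the previous level. Within a single level, we adjust counts by the triangularity argument that goes back to Lovász (1967), and which Chen et al. (2022) use with disjoint unions.

## 4 Faithful Rule Extraction for Counting Models

Our main theorem makes no assumption on the model.

**Theorem 1.** *For every counting model $\mathcal M$ there is a number $n$ such that every stable prediction on any dataset has a witness with at most $n$ facts.*

Algorithm 1 turns small witnesses into rules.

---

**Algorithm 1:** Rule Extraction for Counting Models.

**Input:** A counting model $\mathcal M$ and a number $n$.
**Output:** A program $\mathcal R_{\mathcal M,n}$.

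1. Enumerate, up to renaming of constants, all datasets $B$ with at most $n$ facts.
2. For each such $B$ and each $\alpha\in T_{\mathcal M}(B)$, form the expression $\alpha\leftarrow\bigwedge B$.
3. Replace its constants by distinct variables, and add an inequality for each pair of distinct variables.
4. Return the set of all resulting rules.

---

Since $T_{\mathcal M}$ commutes with renaming, we have

$$T_{\mathcal R_{\mathcal M,n}}(D)=\bigcup\{T_{\mathcal M}(B): B\subseteq D,\ |B|\le n\}.\tag{2}$$

Every prediction of a monotone model is stable, which gives the characterisation.

**Theorem 2.** *A counting model $\mathcal M$ has a faithful program if and only if it is monotone. In that case, $\mathcal R_{\mathcal M,n}$ is faithful for every $n$ as in Theorem 1.*

In particular, recursion, auxiliary predicates and infinite sets of rules do not enlarge the class of counting models that can be faithfully described.

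Theorem 1 also covers models that are only nearly monotone. Let the *score* of a fact be any real function of finitely many of its counts, and let $\mathcal M_\beta$ predict the facts with score above $\beta$.

**Corollary 1.** *Suppose that adding facts never lowers a score by more than $\varepsilon$ in total. Then, for every $\beta$, some program is complete for $\mathcal M_{\beta+\varepsilon}$ and sound for $\mathcal M_{\beta-\varepsilon}$.*

We also obtain the result on graph classes announced in Section 1.

**Corollary 2.** *Let $\mathcal K$ be a class of finite graphs closed under isomorphisms and subgraphs. Membership in $\mathcal K$ is determined by finitely many homomorphism counts $\hom(F_1,\cdot),\dots,\hom(F_m,\cdot)$ if and only if $\mathcal K$ is defined by finitely many forbidden subgraphs.*

## 5 Effective Rule Extraction

### 5.1 Rule Extraction for Piecewise Linear Decoders

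The number $n$ cannot be computed from the code of an arbitrary decoder, since a decoder may accept a count $q$ exactly when a given Turing machine halts within $q$ steps. For the usual decoders, however, we can bound it explicitly.

**Definition 3.** A counting model is *piecewise linear* with $t$ *tests*, *dimension* $d$ and *weight* $W$, where $1\le d\le t$ and $W\ge1$ are integers, if each decoder depends only on the signs ($-$, $0$ or $+$) of at most $t$ affine forms with integer coefficients such that:

- the forms span a space of dimension at most $d$; and
- in each form, the absolute values of the coefficients, including the constant term, sum to at most $W$.

A DRUM model with signed rational parameters has $t=d=1$, regardless of its rank. A thresholded rational ReLU network with $m$ inputs and $h$ hidden neurons is also covered. For each activation pattern, take as tests the inputs to all neurons and the output minus the threshold, and clear denominators. Then $t\le(h+1)2^h$, $d\le m+1$, and $\log W$ is polynomial in the size of the network.

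**Theorem 3.** *For a piecewise linear model, Theorem 1 holds with*

$$n=(8\delta tWv^2)^{E^{(k+1)d+1}},\qquad\text{where } E=12v\big((8v)^v+2\big).$$

*In particular, $n\le(2\delta tW)^{2^{O(dv^3)}}$.*

With this $n$, Algorithm 1 returns a faithful program whenever one exists. For fixed depth, arity and dimension, the rules have length polynomial in $\delta$, $t$ and $W$. For a ReLU decoder over explicitly listed rules, their length is at most doubly exponential in the size of the model.

A single prediction of a monotone model on a dataset $D$ can be explained without enumeration. We pass once through $D$ and delete each fact whose removal preserves the prediction. The remainder is a minimal witness, so it has at most $n$ facts and yields a sound rule.

### 5.2 Limits of Faithful Rule Extraction

The exponent in Theorem 3 must grow exponentially with the dimension.

**Theorem 4.** *For all $m,w\ge2$, there is a monotone piecewise linear model of depth 2 over $m+1$ unary predicates, with $t=d=m$ and $W=w+1$, for which every faithful program has a rule with at least $w^{2^{m-1}}$ variables. This remains true for programs with auxiliary predicates evaluated to a fixpoint. The decoder is a ReLU network with $2m$ hidden neurons.*

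Although we can compute a faithful program whenever there is one, we cannot tell whether there is one.

**Proposition 1.** *It is undecidable whether a piecewise linear model with a single test has a faithful program.*

Finally, Theorem 2 does not extend to architectures that aggregate again after decoding, in the style of deep homomorphism networks (see Schönherr et al., 2026). A single maximum over entities is enough to break it.

**Proposition 2.** *There is a piecewise linear model $\mathcal M$ such that the transformation $T(D)=\{R(c): Q(c,y,y')\in T_{\mathcal M}(D)\text{ for some }y,y'\}$ is monotone but differs from $T_{\mathcal R}$ for every program $\mathcal R$.*

The example uses a linear order with a successor relation, following the counterexamples of Tait (1959) and Ajtai & Gurevich (1994).

## 6 Limitations and Future Work

Our results determine when faithful rules exist and bound their length, but Algorithm 1 is not practical at the bound of Theorem 3. For DRUM with non-negative weights, the method of Wang et al. (2024) gives much better bounds. Theorem 4 shows that the doubly exponential dependence on $d$ is necessary, whereas the optimal dependence on $k$ remains open. In view of Proposition 1, it would also be useful to have checkable conditions for monotonicity that allow negative weights and can be enforced during training.

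## A Proofs

**Proof of Lemma 1.** Group the mappings counted by $q_r(D,\alpha)$ according to the set $P$ of images of the body atoms. This set is a piece, and the number of mappings in its group depends only on its $C$-type. Hence $q_r(\cdot,\alpha)$ is a count function over $C$, and its value is determined by the $C$-census. The census of one-fact pieces also determines whether $\mathrm{con}(\alpha)\subseteq\mathrm{con}(D)$. ∎

The next lemma lets us replace fresh copies of petals by copies inside $G$.

**Lemma 3.** *Let $D$ be obtained from a subset of $G$ by adding petals, let $S\subseteq D$, and let $X\subseteq\mathrm{con}(G)$. Suppose that each petal used has $|\mathrm{con}(S)|$ copies in $G$ whose sets of private constants are pairwise disjoint and avoid $X$. Then some subset of $G$ has the same $X$-type as $S$. The hypothesis holds if the petals are $(|\mathrm{con}(S)|+|X|)$-abundant.*

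*Proof.* We define an injection $\rho$ on $\mathrm{con}(S)$, starting with the identity on $\mathrm{con}(S)\cap\mathrm{con}(G)$. Consider in turn each added copy $P$ that has a private constant in $S$. Fewer than $|\mathrm{con}(S)|$ values have been assigned so far. Thus some copy $P'\subseteq G$ of the same petal has private constants that avoid both $X$ and those values. Extend $\rho$ along an isomorphism from $P$ to $P'$ that fixes the kernel.

At the end, $\rho(S)\subseteq G$. Moreover, $\rho$ fixes the constants in $X$ and sends no other constant into $X$, so it extends to a permutation that fixes $X$. For the last statement, each constant of $X$ is private in at most one of the disjoint copies. ∎

**Proof of Lemma 2.**

**(Auxiliary Claim)** *Suppose that $D[C]=D'[C]$, and that $N(\tau,D)=N(\tau,D')$ for all $C$-connected types $\tau$ of rank at most $j$. Then the equality holds for all $C$-types of pieces of rank at most $j$.*

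We use induction on the rank. Split a piece $P$ of type $\tau$ into $P[C]$ and its maximal $C$-connected subsets, and let $\tau_0,\dots,\tau_b$ be their types. The product $\prod_iN(\tau_i,D)$ counts the tuples of subsets of $D$ with these types, and it has the same value for $D'$.

The union of such a tuple is a piece. It has type $\tau$ if no two members share a constant outside $C$, and it has smaller rank otherwise. The number of tuples with a given union depends only on the type of that union. Hence

$$\prod_iN(\tau_i,D)=\gamma_\tau N(\tau,D)+\sum_{\sigma\text{ of smaller rank}}\gamma_\sigma N(\sigma,D),$$

where the coefficients do not depend on $D$ and $\gamma_\tau>0$. The claim follows.

**(Invariant)** For $j=0,\dots,v$, we construct $D_j$ from $G$ and $D'_j$ from $B$ by adding petals of levels at most $j$, so that $N(\tau,D_j)=N(\tau,D'_j)$ for every $C_j$-type $\tau$ of pieces of rank at most $j$. The case $j=v$ is the lemma, since every piece has rank at most $v$.

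Take $D_0=G$ and $D'_0=B$, which works because $G[C_0]=B[C_0]$. Now let $j\ge1$, and call a $C_j$-type *loose* if it is the type of a piece of $G$ that is loose at level $j$.

**(Types That Are Not Loose)** Let $\tau$ be a $C_j$-connected type of rank at most $j$ that is not loose. Let $S$ be a subset of $D_{j-1}$ or $D'_{j-1}$ of type $\tau$.

Every petal added so far has some level $i<j$. It therefore has $v$ copies in $G$ whose sets of private constants are pairwise disjoint and avoid $C_i\supseteq C_{j-1}$. By Lemma 3, some $S'\subseteq G$ has the same $C_{j-1}$-type as $S$. Since $S'$ is not loose at level $j$, it has a constant in $C_{j-1}\setminus C_j$, and so does $S$. Thus $S$ has rank at most $j-1$ over $C_{j-1}$.

On both datasets, $N(\tau,\cdot)$ is therefore the sum of $N(\sigma,\cdot)$ over the $C_{j-1}$-types $\sigma$ of rank at most $j-1$ that refine $\tau$. By the invariant, $N(\tau,D_{j-1})=N(\tau,D'_{j-1})$.

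**(Loose Types)** Process the loose types in order of decreasing number of facts. For each type $\tau$, add the corresponding petal repeatedly to the dataset with the smaller count, until the counts of $\tau$ agree.

When a copy is added, its constants outside $C_j$ are fresh, so every new $C_j$-connected piece is a subset of that copy. Such subsets have loose types. Hence the count of $\tau$ increases by one, and the only other connected types affected are loose types with fewer facts, which are processed later.

Let $D_j$ and $D'_j$ be the results. They agree on all $C_j$-connected types of rank at most $j$, and $D_j[C_j]=D'_j[C_j]=G[C_j]$. The auxiliary claim gives the invariant. ∎

**Proof of Theorem 1.** Suppose that, for each $n$, there is a stable prediction on a dataset $G_n$ that has no witness with at most $n$ facts. There are finitely many facts up to renaming. We may thus assume that the prediction is the same fact $\alpha$ for all $n$ in an infinite set $I$.

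**(A Common Chain)** Let $C_v=\mathrm{con}(\alpha)$, and suppose that $C_j$ has been defined for some $j\ge1$. For a $C_j$-connected type $\tau$, let $\nu_n(\tau)$ be the largest size of a family of pieces of type $\tau$ in $G_n$, no two of which share a constant outside $C_j$. There are finitely many types. After passing to an infinite subset of $I$, each sequence $\nu_n(\tau)$ is either constant or tends to infinity. In the latter case, call $\tau$ *divergent*.

In each $G_n$, choose a largest family for every non-divergent type, and add all their constants to $C_j$. The resulting sets have bounded size. By shrinking $I$ and renaming with permutations that fix $C_j$, we may assume that they all equal one set $C_{j-1}$. These renamings preserve the earlier levels and the properties of $\alpha$.

By maximality, every piece of $G_n$ with a non-divergent $C_j$-connected type has a constant in $C_{j-1}\setminus C_j$. Hence every piece that is loose at level $j$ has a divergent type. Once $C_0$ is defined, we shrink $I$ again so that $G_n[C_0]$ is the same dataset $B$ for all $n\in I$.

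**(A Fixed Witness)** Choose $n_0\in I$ with $\nu_{n_0}(\tau)\ge v$ for all divergent types at all levels. Our sets then form a $v$-chain for $G_{n_0}$. Lemma 2 gives datasets $G'\supseteq G_{n_0}$ and $B'$ with the same $C_v$-census, where $B'$ is obtained from $B$ by adding petals of divergent types. Stability gives $\alpha\in T_{\mathcal M}(G')$, and so $\alpha\in T_{\mathcal M}(B')$ by Lemma 1.

Now choose $n\in I$ with $n\ge|B'|$ and $\nu_n(\tau)\ge|\mathrm{con}(B')|$ for all divergent types. Rename the fresh constants of $B'$ so that they avoid $G_n$. By Lemma 3, some subset of $G_n$ has the same $C_v$-type as $B'$. This subset is a witness for $\alpha$ with at most $n$ facts, a contradiction. ∎

**Proof of Theorem 2.** Every operator $T_{\mathcal R}$ is monotone, so monotonicity is necessary. Conversely, let $\mathcal M$ be monotone.

**(Soundness)** Each set $T_{\mathcal M}(B)$ in (2) is contained in $T_{\mathcal M}(D)$.

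**(Completeness)** Each $\alpha\in T_{\mathcal M}(D)$ is stable, so it belongs to the union in (2) by Theorem 1. ∎

**Proof of Corollary 1.** Apply Theorem 1 to $\mathcal M_\beta$ and take $\mathcal R_{\mathcal M_\beta,n}$. A fact with score above $\beta+\varepsilon$ on $D$ is a stable prediction of $\mathcal M_\beta$, so it is derived by (2). A derived fact has score above $\beta$ on a subset of $D$, and hence above $\beta-\varepsilon$ on $D$. ∎

**Proof of Corollary 2.** Let a dataset represent the graph whose vertices are the constants $c$ with $V(c)$, and whose edges join distinct vertices $c,c'$ with both $E(c,c')$ and $E(c',c)$. Each homomorphism count into this graph is the count of a rule with a nullary head $Z$. We regard the graph with no vertices as a member of $\mathcal K$; it is recognised by the count of $Z\leftarrow V(x)$.

If finitely many counts determine membership, then predicting $Z$ exactly for non-members is a monotone counting model. By Theorem 1, every non-member has a subgraph with at most $n$ vertices that is a non-member. Conversely, the number of injective homomorphisms from a fixed graph is a linear combination of the homomorphism counts from its quotients (Lovász, 1967). ∎

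To prove Theorem 3, we use finite differences. Fix a dataset $G$, to which abundance will always refer. Let $g$ be a count function over $X\subseteq\mathrm{con}(G)$, and let $\pi$ be a petal with kernel $K\subseteq\mathrm{con}(G)$. Define

$$\Delta_\pi g(D)=g(D+\pi)-g(D).$$

This is the sum of $\hat g$ over the pieces that meet the new copy. Grouping these pieces by their intersection with $D$ shows that $\Delta_\pi g$ is a count function over $X\cup K$. The maximum size of a piece with non-zero coefficient drops by at least one, so any $k+1$ differences give the zero function. The operators $\Delta_\pi$ commute, and the binomial theorem yields

$$g\Big(D+\sum_{i=1}^z x_i\pi_i\Big)=\sum_{e\in\mathbb N^z,\ |e|\le k}\Delta^eg(D)\prod_{i=1}^z\binom{x_i}{e_i},\tag{3}$$

where $\Delta^e=\Delta_{\pi_1}^{e_1}\cdots\Delta_{\pi_z}^{e_z}$ and $|e|=\sum_ie_i$.

A set $X\subseteq\mathrm{con}(G)$ *freezes* $g$ if $g$ is a count function over $X$ and $g(B)=g(G)$ whenever $G[X]\subseteq B\subseteq G$. It *kills* $g$ if, in addition, $g(G)=0$. Both properties pass to supersets of $X$ within $\mathrm{con}(G)$.

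**Lemma 4.** *Suppose that $X$ freezes $g$ and that $G[X]\subseteq B\subseteq G$. If $D$ is obtained from $B$ by adding $(|X|+v)$-abundant petals, then $g(D)=g(G)$.*

*Proof.* For a piece $P$ with $P[X]=\emptyset$, let $w(P)$ be the sum of $\hat g(P\cup P')$ over all $P'\subseteq G[X]$ with $|P|+|P'|\le k$. This depends only on the $X$-type of $P$. For any $D'$ with $D'[X]=G[X]$, the value $g(D')$ is the sum of $w(P)$ over the pieces $P\subseteq D'\setminus G[X]$.

Apply this to $D'=G[X]\cup P$ for pieces $P\subseteq G\setminus G[X]$. By induction on $|P|$, we obtain $w(\emptyset)=g(G)$, and $w(P)=0$ for non-empty $P$. By Lemma 3, each piece in $D\setminus G[X]$ has the same $X$-type as a piece in $G\setminus G[X]$. Hence $g(D)=w(\emptyset)$. ∎

From now on, let $c=(8v)^v+2$. Then $c\ge\max(10,k+2)$ and $E=12cv$.

**Lemma 5.** *Let $s\ge8\delta v^2$, and let $g$ be a count function over $C\subseteq\mathrm{con}(G)$ with $|C|\le s$. Suppose that, for each $2s$-abundant petal $\pi$, some set $X_\pi$ of size at most $s$ kills $\Delta_\pi g$. Then some set of size at most $s^c$ freezes $g$.*

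*Proof.* We build a $2s$-chain with $C_v=C$. For each $C_j$-connected type, take a largest family of pieces of that type in $G$, no two of which share a constant outside $C_j$. Obtain $C_{j-1}$ by adding the constants of all those families that have fewer than $2s$ members. By maximality, no piece of any of these types is loose at level $j$, as required.

Suppose that $|C_j|\le s^b$ with $b\ge1$. The number of $C_j$-types of pieces is at most $(\delta(s^b+v)^a+1)^k\le s^{4vb}$, and so

$$|C_{j-1}|\le s^b+2sv\cdot s^{4vb}\le s^{8vb}.$$

It follows that both $|C_0|$ and the number of petals of the chain are at most $s^{(8v)^v}$. Let $X$ be the union of $C_0$ and the sets $X_\pi$ for these petals. Then $|X|\le s^c$.

Let $G[X]\subseteq B\subseteq G$. Lemma 2 extends $B$ and $G$ to datasets with the same $C$-census, and hence the same value of $g$. Each step adds a petal $\pi$ of the chain to an intermediate dataset $D$. Since $2s\ge|X_\pi|+v$, Lemma 4 gives $\Delta_\pi g(D)=0$. Thus no step changes $g$, and $g(B)=g(G)$. ∎

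**Proof of Theorem 3.** Let $\alpha$ be a stable prediction on $G$. For each constant of $\alpha$, choose a fact of $G$ that mentions it, and let $C$ be the set of constants of these facts. Then $|C|\le v^2$. By Lemma 1, the tests for $\alpha$ are integer-valued count functions over $C$. They span a real vector space $V$ of dimension at most $d$.

**(Choice of Scale)** For $0\le p\le k$, let $U_p(s)$ be the set of all $f\in V$ with the following property: for all $2s$-abundant petals $\pi_1,\dots,\pi_p$, not necessarily distinct, some set of size at most $s$ kills $\Delta_{\pi_1}\cdots\Delta_{\pi_p}f$.

The sets $U_p(s)$ grow with $s$. Each element of the span of $U_p(s)$ is a combination of at most $d$ of its members. Taking unions of killing sets therefore gives $\operatorname{span}U_p(s)\subseteq U_p(ds)$.

Let $s_0=8\delta tWv^2$ and $s_{i+1}=s_i^E$. The sum $\sum_p\dim\operatorname{span}U_p(s_i)$ is non-decreasing in $i$ and at most $(k+1)d$. Hence, for some $i\le(k+1)d$, all these spans are the same for $s_i$ and $s_{i+1}$. Put $s=ds_i\le s_i^2$ and $S=s_{i+1}$. Then $s^{6cv}\le S\le n$, and

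$$U_p(S)\subseteq\operatorname{span}U_p(s_i)\subseteq U_p(s)\subseteq U_p(S).$$

Write $U_p$ for this common set.

**(Choice of Petals)** For each test $f$, let $p_f$ be the largest $p\le k$ with $f\notin U_p$, or $-1$ if there is none. If $p_f\ge0$, then $f\notin U_{p_f}(S)$. We can thus choose $p_f$ petals that are $2S$-abundant and such that no set of size at most $S$ kills the corresponding difference of $f$. Let $\pi_1,\dots,\pi_z$, with $z\le tk$, be all the petals chosen.

Consider a test $f$ and $e\in\mathbb N^z$ with $p_f\le|e|\le k$.

- If $|e|>p_f$, then $f\in U_{|e|}(s)$, so a set of size at most $s$ kills $\Delta^ef$.
- If $|e|=p_f$, then $\Delta^ef$ is a count function over at most $v^2+kv\le s$ constants. For each $2s$-abundant $\pi$, a set of size at most $s$ kills $\Delta_\pi\Delta^ef$, because either $f\in U_{p_f+1}(s)$ or $p_f=k$. By Lemma 5, a set of size at most $s^c$ freezes $\Delta^ef$.

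There are at most $t(z+1)^k\le s^{k+1}$ such pairs $(f,e)$. Let $X$ be the union of $C$ and the sets just obtained, and let $B=G[X]$. Then $|X|\le s^{2c}\le S$ and $|B|\le s^{2ca+1}$. Moreover, $\Delta^ef(B)=\Delta^ef(G)$ whenever $|e|\ge p_f$, and this value is zero when $|e|>p_f$. If $p_f\ge0$, it is non-zero for the multi-index $e$ of the petals chosen for $f$, since otherwise $X$ would kill that difference.

**(Equal Leading Terms)** By (3), the expressions $f(B+\sum_ix_i\pi_i)$ and $f(G+\sum_ix_i\pi_i)$ are polynomials in $x$. If $p_f=-1$, both vanish. Otherwise, both have degree $p_f$ and the same non-zero homogeneous part $\Phi_f$ of that degree.

The product of the $\Phi_f$ is a non-zero polynomial of degree at most $tk$, so it is non-zero at some $u\in\{0,\dots,tk\}^z$. For $\lambda\in\mathbb N$, let

$$B_\lambda=B+\sum_i\lambda u_i\pi_i\qquad\text{and}\qquad G_\lambda=G+\sum_i\lambda u_i\pi_i.$$

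As polynomials in $\lambda$, either $f(B_\lambda)$ and $f(G_\lambda)$ are both zero, or they have the same leading term $\Phi_f(u)\lambda^{p_f}$.

**(Size of the Witness)** Let $p=p_f\ge0$ and write $f(B_\lambda)=\sum_{j\le p}h_j\binom\lambda j$. Each $h_j$ is the $j$-th finite difference of this polynomial at $0$, so it is an integer, and $h_p\ne0$.

We have $|B_\lambda|\le|B|+\lambda s^3$, which is at most $s^{3ca}$ for $\lambda\le k$. By (1), $|h_j|\le2^kWs^{3cv}\le s^{4cv}$. For $\lambda\ge2k$ and $j<p$, we also have $\binom\lambda j\le\frac{2k}\lambda\binom\lambda p$. Hence, for $\mu=s^{5cv}$,

$$\sum_{j<p}|h_j|\binom\mu j\le\frac{2k^2s^{4cv}}{\mu}\binom\mu p<|h_p|\binom\mu p.$$

Thus every test has the same sign on $B_\mu$ as it has on $G_\lambda$ for all large $\lambda$. Stability gives $\alpha\in T_{\mathcal M}(G_\lambda)$, and $\mathrm{con}(\alpha)\subseteq\mathrm{con}(B)$ because $C\subseteq X$. Therefore $\alpha\in T_{\mathcal M}(B_\mu)$.

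Finally, $|B_\mu|\le s^{5cv+4}\le n$ and $|\mathrm{con}(B_\mu)|+|C|\le s^{6cv}\le S$. The petals are $2S$-abundant, so Lemma 3 gives a subset of $G$ with the same $C$-type as $B_\mu$. This is the required witness. ∎

**Proof of Theorem 4.** Use unary predicates $A_1,\dots,A_m$ and $R$, and predict only $R$. The rules $R(x)\leftarrow A_i(z)$ and $R(x)\leftarrow A_i(z)\wedge A_i(z')$ have counts $y_i$ and $y_i^2$, where $y_i$ is the number of $A_i$-facts. Take the tests $f_1=y_1-w$ and $f_i=y_i-y_{i-1}^2$ for $i\ge2$.

The decoder accepts if all tests vanish or the first non-zero test is positive. Equivalently, it accepts if $\sum_i2^{m-i}\operatorname{sign}(f_i)\ge0$. On the integers, $\operatorname{sign}(f)=\operatorname{ReLU}(f+1)-\operatorname{ReLU}(f-1)-1$, which gives the required network.

Let $w_i=w^{2^{i-1}}$. The decoder accepts exactly when $(y_1,\dots,y_m)$ is lexicographically at least $(w_1,\dots,w_m)$, so the model is monotone. Let $B$ contain $w_i$ facts over each $A_i$, all with distinct constants, and let $B'$ omit one $A_m$-fact. If $A_1(b)\in B$, then $R(b)$ is predicted on $B$ but not on $B'$.

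We conclude with the pebbling argument of Kolaitis & Vardi (1995). Call an injection from fewer than $w_m$ constants of $B$ into $\mathrm{con}(B')$ *good* if it preserves each $A_i$. A good map extends to a good map on any larger set of fewer than $w_m$ constants.

Suppose that all rules of a program have fewer than $w_m$ variables. Then every good map on the constants of a fact derived from $B$ sends it to a fact derived from $B'$. This follows by induction on derivations, extending the map to the constants used in the last rule application. Applying this to $R(b)$ and the identity on $\{b\}$ shows that the program is not faithful. ∎

**Proof of Proposition 1.** It is undecidable whether an integer polynomial $P(y_1,\dots,y_m)$ has a root in $\mathbb N^m$ (Matiyasevich, 1970), and we may assume that $P(0)\ne0$. Let $y_i$ be the number of $A_i$-facts. Each monomial is the count of a rule with head $R(x)$, so $P^2>0$ defines a model with one test.

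If $P$ has no root, the model predicts $R(b)$ for every constant $b$ of the dataset, and it is monotone. Otherwise, it predicts $R(b)$ on $\{R(b)\}$ but not on some extension. The result follows from Theorem 2. ∎

**Proof of Proposition 2.** Use binary predicates $\mathsf S$ and $\mathsf E$. A dataset is *branching* if some constant has two $\mathsf S$-successors or two $\mathsf S$-predecessors. A *ladder* from $c_0$ is a sequence of distinct constants $c_0,\dots,c_i$ such that the dataset contains $\mathsf S(c_{j-1},c_j)$ and $\mathsf E(c_j,c_l)$ for all $0\le l<j\le i$. It is *overfull* if $c_i$ has more than $i$ $\mathsf E$-successors.

Let $T'(D)$ consist of the facts $R(c_0)$ with $c_0\in\mathrm{con}(D)$ such that $D$ is branching or has an overfull ladder from $c_0$. This transformation is monotone.

**(No Program)** Let $D_i$ consist of the facts required for a ladder $c_0,\dots,c_i$, together with $\mathsf E(c_i,b)$ for a new constant $b$. Then $T'$ yields $R(c_0)$ on $D_i$ but on no proper subset. A rule of length $\ell$ that derives $R(c_0)$ on $D_i$ also derives it on a subset with at most $\ell+1$ facts. Since $|D_i|$ is unbounded, no program defines $T'$.

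**(The Model)** Let $\mathcal M$ predict $Q(c_0,y,y')$ if $D$ is branching, or $c_0$ has an $\mathsf E$-successor, or the following conditions hold for $Y=\{y\}\cup\{z:\mathsf E(y,z)\in D\}$:

1. $c_0\in Y$, and $\mathsf E$ is a strict linear order on $Y$.
2. There are exactly $|Y|-1$ facts $\mathsf S(z,z')$ with $z,z'\in Y$, and $\mathsf E(z',z)\in D$ for each of them.
3. $\mathsf S(y,y')\in D$, $y'\notin Y$, and the $\mathsf E$-successors of $y'$ form a proper superset of $Y$.

All these conditions are linear comparisons between numbers of solutions of quantifier-free formulas with parameters $c_0,y,y'$. After splitting into cases on equalities, each non-parameter variable occurs in a positive atom. Inclusion–exclusion on the negated atoms then expresses each number as an integer combination of counts. Hence $\mathcal M$ is a piecewise linear counting model.

**(Correctness)** It remains to show that $T=T'$. Both yield $R(c_0)$ if $D$ is branching or $c_0$ has an $\mathsf E$-successor, so assume that neither holds.

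Suppose that conditions 1–3 hold. The $\mathsf S$-facts within $Y$ form disjoint paths that respect the order. There are $|Y|-1$ of them, so they form a single path through $Y$ from $c_0$ to $y$. Appending $y'$ gives an overfull ladder.

Conversely, take a shortest overfull ladder $c_0,\dots,c_i$. Then $i\ge1$, and for each $j<i$ the $\mathsf E$-successors of $c_j$ are exactly $c_0,\dots,c_{j-1}$. Since $D$ is not branching, conditions 1–3 hold for $y=c_{i-1}$ and $y'=c_i$. ∎
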